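# Multi-Rate Acceleration: The Minimax Wall-Clock Rate of Heterogeneous Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in federated learning (FL) differ in both speed and data. If the data are identical, slow clients can be ignored. If the data are unrelated, the standard accelerated method waits for the slowest client in every iteration. Practical systems lie between these extremes, where the best achievable wall-clock rate has been unknown. This paper determines that rate, up to universal constants, for smooth convex stochastic optimization with arbitrary client speeds and arbitrary levels of first- and second-order dissimilarity. The minimax error is the sum of the homogeneous error, a staleness price and a statistical price. The lower bound holds for all randomized algorithms and shows that the staleness costs of different clients add. The matching upper bound is attained by Federated Multi-Rate Acceleration (`FedMRA`), which drives one trajectory with gradients arriving at many time scales. Neither bound loses a logarithmic factor. In particular, when every local objective is smooth, the accelerated term is governed by the root-mean-square client time, and the largest client time is paid only additively.

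## I. Introduction

### A. Backgrounds

A server that trains a model on $M$ clients can treat a slow client in three ways. It can wait, which wastes the fast clients. It can drop the client, which changes the objective. Or it can use the client's stale gradients, which is delicate in an accelerated method. The right choice depends on how slow the client is, how much its data differ, and how accurate the model must be. We ask for the smallest error that any algorithm can guarantee within $T$ seconds, as a function of all these quantities.

### B. Related Works

*1) Time Complexity of Parallel Methods:* Tyurin and Richtárik [1] formalized time complexity when client $m$ needs $\tau_m$ seconds per stochastic gradient. They proposed Rennala SGD for identical objectives and Malenia SGD for arbitrary ones. For convex problems, with $\tau_1\le\dots\le\tau_M$ and mean $\tau_{\rm avg}$, the accelerated versions [1], [2] reach error $\varepsilon$ in times of order

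$$
T_{\rm hom}=\min_k\Big\{\tau_k\sqrt{\tfrac{LR^2}{\varepsilon}}+\frac{\sigma^2R^2}{\varepsilon^2\sum_{m\le k}1/\tau_m}\Big\},\qquad
T_{\rm het}=\tau_M\sqrt{\tfrac{LR^2}{\varepsilon}}+\frac{\tau_{\rm avg}\sigma^2R^2}{M\varepsilon^2}. \tag{1}
$$

Here $L$ is the smoothness, $\sigma^2$ the noise variance and $R$ the distance to a solution. Later works treat asynchronous methods for non-convex heterogeneous problems [4], [5] and arbitrary delays with homogeneous data [6]. The closest work is Tyurin [3], who asks whether additional assumptions can bridge the two settings. That paper gives negative results under first- and second-order similarity, and a positive result under interpolation-type conditions.

These results leave open how the optimal time depends on the amount of dissimilarity.

*2) Similarity and Gradient Sliding:* Second-order similarity reduces the number of communication rounds [7], [9]. Gradient sliding [8], [9] and proxy-based methods [10] call an expensive oracle less often than a cheap one. Multi-timescale sliding [11] lets different dual blocks be updated at different rates.

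These works count oracle calls or communications. They do not give the wall-clock rate for many noisy oracles with different latencies.

*3) Reweighted Objectives:* Unequal client contributions lead to a reweighted surrogate objective. Its gradient bias is bounded by a divergence between the weights, scaled by the data dissimilarity [12], [13]. We use the total-variation form of this bound in (6).

Such a bound prices the removal of a client, but does not say when removal is optimal.

### C. Our Contributions

- *Exact Minimax Rate:* We determine the minimax error for every speed profile, noise level and pair of dissimilarity levels, up to universal constants in time and error.
- *Additive Lower Bound:* We construct hard functions that share one solution but reveal it at different resolutions. The errors caused by different clients then add, even against randomized algorithms with unbounded queries.
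- *Optimal Algorithm:* `FedMRA` combines a fast proxy, forecasts of the slow gradients, and delayed unbiased corrections. Its staleness errors add linearly across time scales and its sampling errors add in quadrature, exactly as in the lower bound.

The upper bound builds on accelerated averaging [14], [15], sliding [8], [9] and optimistic prediction [16]. The lower bound builds on Nemirovski's function [17], local smoothing [18], random rotations [19] and probabilistic zero-chains [20].

## II. System Model

The $M$ clients jointly solve

$$
\min_{x\in\mathbb R^d}\Big[F(x)=\frac1M\sum_{m=1}^MF_m(x)\Big].
$$

*Client Access:* The server may send any point $x$ to an idle client $m$. After $\tau_m$ seconds it receives a stochastic gradient at $x$, where $0<\tau_1\le\dots\le\tau_M$. As in [1], communication and server computation take no time. The server is an arbitrary randomized procedure that knows the times $\tau_m$ and the parameters below. It outputs a point $X$ by time $T$.

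**Assumption 1 (Convexity and Smoothness).** Each $F_m$ is convex with an $L$-Lipschitz gradient, and $F$ has a minimizer $x^\star$ with $\|x^\star\|\le R$.

**Assumption 2 (Stochastic Gradients).** A reply of client $m$ at $x$ is a function of $x$ and a fresh independent seed. It has mean $\nabla F_m(x)$ and mean squared error at most $\sigma^2$.

**Assumption 3 (First- and Second-Order Dissimilarity).** For all $m,m'$, the map $\nabla F_m-\nabla F_{m'}$ has norm at most $\zeta\in[0,\infty]$ everywhere and is $\delta$-Lipschitz, with $\delta\in[0,L]$.

Under Assumption 1, each map $\nabla F_m(x)-Lx/2$ is $L/2$-Lipschitz. Thus $(\zeta,\delta)=(\infty,L)$ imposes no similarity, while $\zeta=0$ is the homogeneous case.

*Minimax Risk:* Define

$$
\mathcal R(T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E[F(X)-F(x^\star)].
$$

The symbols $\lesssim$ and $\asymp$ hide only universal constants, and $\infty\cdot0=0$.

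## III. Phenomenon of Interest

Two noiseless examples show what a sharp rate must capture. Both follow from Theorems 1 and 2.

**Example 1 (One Straggler).** Let $\tau_1=\dots=\tau_{M-1}=1$ and $\tau_M\gg1$. Waiting in every iteration costs $\tau_M\sqrt{LR^2/\varepsilon}$. If $\varepsilon\gg\zeta R/M$, the straggler can be dropped. If $\varepsilon\ll\min\{\zeta R/M,LR^2\}$, the optimal time is of order

$$
\sqrt{\frac{LR^2}{\varepsilon}}+\tau_M\Big(1+\min\Big\{\sqrt{\frac{\delta R^2}{M\varepsilon}},\ \Big(\frac{\zeta R}{M\varepsilon}\Big)^2\Big\}\Big).
$$

Either kind of similarity reduces the number of times the straggler must be consulted.

**Example 2 (Many Time Scales).** Let $(\zeta,\delta)=(\infty,L)$, and let a fraction of order $4^{-j}$ of the clients have time $2^j$, for $j=1,\dots,J$. For $T\gg2^J$, a hard function placed on any one class forces an error of order $LR^2/T^2$. The minimax error is of order $JLR^2/T^2$. No single bottleneck class explains it.

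## IV. Unified Lower Bound for Heterogeneous Convex FL

### A. Impact of Heterogeneous Speeds and Data

Let $\varphi(s)=\min\{\delta R^2s^2,\ \zeta R\sqrt s\}$, and define

$$
H(T)=\min_{1\le k\le M}\Big\{\frac{LR^2\tau_k^2}{T^2}+\frac{\sigma R}{\sqrt{T\sum_{m\le k}1/\tau_m}}\Big\}, \tag{2}
$$

$$
D(T)=\frac1M\sum_{m=1}^M\varphi\big(\min\{\tau_m/T,1\}\big), \tag{3}
$$

$$
B(T)=\min_{k:\ k=0\text{ or }\tau_k\le T}\Big\{\zeta R\Big(1-\frac kM\Big)+\frac{\sigma R}{M}\sqrt{\frac{\sum_{m\le k}\tau_m}{T}}\Big\}. \tag{4}
$$

The *homogeneous error* $H$ corresponds to $T_{\rm hom}$ in (1). The *staleness price* $D$ arises because client $m$ can answer only $T/\tau_m$ successive queries. The *statistical price* $B$ balances the bias of dropping clients against the noise of keeping them. We will show that the minimax rate is given by

$$
\mathcal E(T)=H(T)+D(T)+B(T). \tag{5}
$$

### B. Lower Bound for Arbitrary Randomized Algorithms

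Let $n$ be a power of two and let $v_1,\dots,v_n$ be orthonormal. For $\|x\|<4R$, let $\operatorname{prog}(x)$ be the largest $i$ with $|\langle v_i,x\rangle|>R/(4n^2)$. Set $\operatorname{prog}(x)=0$ if there is no such $i$ or if $\|x\|\ge4R$.

**Lemma 1 (Chains with a Common Solution).** For every $N\ge2$ dividing $n$, there are convex, $2$-Lipschitz, $(16N^{3/2}/R)$-smooth functions $f_N$ and $f_N^k$, $k\ge0$, with the following properties.

1. Each $f_N^k$ depends only on the vectors $v_i$ with $i\le kn/N$.
2. Each $f_N$ has minimum value $0$, attained at $x^\star=-Rn^{-1/2}\sum_iv_i$.
3. With $k=\lceil N\operatorname{prog}(x)/n\rceil$, we have $\nabla f_N(x)=\nabla f_N^{k+1}(x)$.
4. If $\operatorname{prog}(x)\le n/2$, then $f_N(x)\ge R/(4\sqrt N)$.

*Proof:* See Appendix A.

Say that a job at $x$ has *advance* $\Delta$ if its reply is determined by $x$, $\operatorname{prog}(x)$, its seed, and the $v_i$ with $i\le\operatorname{prog}(x)+\Delta$. Here $\Delta$ may depend on the client and the seed. Define a *level* that starts at $0$. When a job issued at level $\ell$ returns, the level becomes the larger of its current value and $\min\{n,\ell+\Delta\}$.

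**Lemma 2 (Propagation of Information).** Let $(v_i)$ be a uniformly random orthonormal family in $\mathbb R^d$, with $d$ sufficiently large in terms of $n$, $T$ and $(\tau_m)$. For any algorithm, with probability at least $3/4$, the output's progress is at most the level at time $T$.

*Proof:* See Appendix B.

**Theorem 1 (Lower Bound).** Under Assumptions 1–3, there is a universal $c>0$ such that, for every $T>0$,

$$
\mathcal R(T)\ge c\min\{LR^2,\mathcal E(T)\}.
$$

*Proof:* See Appendix C.

**Remark 1 (A Common Minimizer Does Not Remove Staleness).** The instance that forces $D(T)$ has exact gradients, and all its local objectives share a minimizer.

## V. `FedMRA`: One Trajectory Driven at Many Rates

### A. Proposed Method

Fix $T$ and omit it from $H,D,B,\mathcal E$. We assume $\delta,\zeta,\sigma>0$ and $\mathcal E<LR^2$. Appendix I covers the remaining cases.

*Proxy and Surrogate:* Let $k_1$ and $k_2$ attain the minima in (2) and (4). Put $\theta=\tau_{k_1}<T$ and $W=\sum_{m\le k_1}1/\tau_m$. Define

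$$
P=\sum_{m\le k_1}\frac{F_m}{W\tau_m},\qquad \tilde F=\frac1M\sum_{m\le k_2}F_m+\Big(1-\frac{k_2}M\Big)P .
$$

The proxy $P$ weights the fast clients by their speeds. The surrogate $\tilde F$ substitutes $P$ for the dropped clients. Assumption 3 gives

$$
\|\nabla F-\nabla\tilde F\|\le b:=\zeta(1-k_2/M). \tag{6}
$$

*Speed Classes:* Let $\bar s$ be the smallest $s\in[\theta/T,1]$ with $\varphi(s)\ge D$. It exists because $D\le\varphi(1)$. Let $J$ be the largest integer with $64^{-J}\ge\bar s$. For $0\le j\le J$, put $N_j=64^{J-j}$ and $s_j=1/N_j$. With $s_{-1}=0$, define

$$
\mathcal G_j=\{m\le k_2:\ s_{j-1}<\tau_m/T\le s_j\}.
$$

Let $\alpha_j=|\mathcal G_j|/M$ for $j\ge1$, and $\alpha_0=1-\sum_{j\ge1}\alpha_j$. Indices with $\alpha_j=0$ are omitted throughout. Then

$$
\tilde F=\sum_j\Phi_j,\qquad \Phi_j=\alpha_jP+\rho_j,\qquad \rho_j=\frac1M\sum_{m\in\mathcal G_j}(F_m-P).
$$

Each $\Phi_j$ is convex and $\alpha_jL$-smooth. The residual $\rho_j$ may be non-convex. Its gradient is $\alpha_j\delta$-Lipschitz and has norm at most $\alpha_j\zeta$.

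*Parameters:* Put

$$
\nu_j^2=\frac{\sigma^2}{M^2T}\sum_{m\in\mathcal G_j}\tau_m,\qquad
\tilde\nu_j^2=\frac{2^j\alpha_j^2\sigma^2}{TW},\qquad
q_j=\frac{M\mathcal E\,\varphi(s_j)}{\sigma^2R^2s_j}.
$$

Let $K_0=1$. For $j\ge1$, let $K_j$ be the largest power of two not exceeding $\min\{N_j,\max\{1,q_j^{-1/4}\}\}$. Set $n_j=N_j/K_j$, $h_j=\lceil 2^{-j}T/(\theta n_j)\rceil$ and $S_j=n_jh_j$. Since $N_0\le T/\theta$,

$$
n_j\le N_j\le 2^{-j}T/\theta\le S_j\le2^{1-j}T/\theta. \tag{7}
$$

Finally, set

$$
\mu_j=\frac{32\alpha_jL}{S_j^2}+\frac{\tilde\nu_j}R,\qquad
\lambda_j=\min\Big\{\frac{2^{11}\alpha_j\delta}{n_j^2},\frac{\alpha_j\zeta}{R\sqrt{N_j}}\Big\}+\frac{\nu_j/\sqrt{K_j}+\tilde\nu_j}{R},\qquad
\Lambda=\frac{\mathcal E}{R^2}+\sum_j\lambda_j. \tag{8}
$$

*Three Grids per Class:* The server builds a trajectory $z(u)$, $u\in[0,1]$, with $z(0)=0$, and outputs $X=\int_0^1z(u)\,du$. Class $j$ partitions $[0,1]$ in three ways. We suppress $j$ in the names of the cells.

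- *Epochs* have endpoints $A_r=(r/n_j)^2$ and lengths $\beta_r=A_r-A_{r-1}$. We set $A_{-1}=0$.
- *Windows* $I_i$ have endpoints $((i-1)/N_j)^2$ and $(i/N_j)^2$. Each epoch contains $K_j$ windows.
- *Slots* are obtained by cutting epoch $r$ at the points $A_{r-1}+\beta_r(l/h_j)^2$, $0\le l\le h_j$. There are $S_j$ slots.

For a window or slot $I$, let $\bar z(I)$ be the mean of $z$ on $I$. Its *anchor* $c(I)$ is the mean of $z$ on the preceding cell of the same grid. The first cell has anchor $0$.

For a slot $O=[u',u'')$ in epoch $r$, define the query point by

$$
w(O)=\frac{\int_{A_{r-1}}^{u'}z+|O|\,c(O)}{u''-A_{r-1}},\qquad
y_j(u)=\frac{\int_0^{A_{r-1}}z+\beta_rw(O)}{A_r}\quad(u\in O). \tag{9}
$$

This point is known when the slot starts. Let $c_r$ be the anchor of the window that starts at $A_{r-2}$. The forecast point for epoch $r$ is

$$
\hat y_{j,r}=\frac{\int_0^{A_{r-2}}z+(A_r-A_{r-2})c_r}{A_r}. \tag{10}
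$$

It is known a full epoch in advance.

*Gradient Estimates:* In a *call of length $t$*, each participating client averages $\lfloor t/\tau_m\rfloor\ge t/(2\tau_m)$ replies at one point.

- A proxy call with $t\ge\theta$ estimates $\nabla P$ with variance at most $2\sigma^2/(Wt)$.
- A class call with $t\ge s_jT$ estimates $M^{-1}\sum_{m\in\mathcal G_j}\nabla F_m$ with variance at most $2\nu_j^2T/t$.
- A *residual estimate of length $t$* is such a class call minus $|\mathcal G_j|/M$ times a proxy call of length $2^{-j}T/N_j\ge\theta$. It is unbiased for $\nabla\rho_j$, with variance at most

$$
2\nu_j^2T/t+2N_j\tilde\nu_j^2. \tag{11}
$$

*Update Rule:* Each class supplies three inputs.

1. **Proxy.** On each slot, $\hat g_j(u)$ is the result of a proxy call of length $\theta$ at $y_j(u)$.
2. **Forecast.** On epoch $r$, $\hat r_j(u)$ is a residual estimate of length $T/n_j$ at $\hat y_{j,r}$.
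3. **Correction.** At the end of window $I_i$, for $i\le N_j-2$, independently draw $U$ uniform on $I_i$, $U'_{j,i}$ uniform on $I_{i+2}$, and a fair coin $\chi\in\{0,1\}$. Obtain a residual estimate $\tilde r$ of length $T/N_j$ at $y_j(U)$. Set $Y_{j,i}=2\chi|I_i|\,(\tilde r-\hat r_j(U))$.

At $u=U'_{j,i}$, the trajectory jumps by $-Y_{j,i}/\Lambda$. The jump times are almost surely distinct. Between jumps,

$$
-\Lambda\dot z=\frac bRz+\sum_j\Big[\alpha_j\hat g_j+\hat r_j+\mu_j\frac{z-c(O)}{|O|}+\lambda_j\frac{z-c(I)}{|I|}\Big], \tag{12}
$$

where $O$ and $I$ are the current slot and window of class $j$. This linear equation has piecewise constant coefficients, so the server solves it in closed form.

### B. Convergence Analysis

We first show that the method fits its time and error budgets.

**Lemma 3 (Budgets).** `FedMRA` can be executed in $30T$ seconds. Moreover,

$$
R^2\Big(\Lambda+\sum_j\mu_j\Big)\lesssim\mathcal E,\qquad R^2\sum_j(\nu_j^2+\tilde\nu_j^2)\lesssim\mathcal E^2 .
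$$

*Proof:* See Appendix D.

For the analysis only, set $z(u)=x^\star$ for $u>1$, and extend each window grid by two cells. Define

$$
V(I)=\frac1{|I|}\int_I\|z-c(I)\|^2,\qquad
\mathcal V_j^{\rm s}=\mathbb E\sum_{\text{slots }O}V(O),\qquad
\mathcal V_j^{\rm w}=\mathbb E\sum_{i=1}^{N_j+2}V(I_i).
$$

Define also the forecast error and its accumulated size,

$$
e_j(u)=\nabla\rho_j(y_j(u))-\hat r_j(u),\qquad Q_j=\mathbb E\sum_{i=1}^{N_j}|I_i|\int_{I_i}\|e_j\|^2 .
$$

All these expectations are finite, since there are finitely many calls, the gradients are Lipschitz, and the noise has finite variance.

**Lemma 4 (Two-Level Averaging).** For every $j$,

$$
\Phi_j(X)-\Phi_j(x^\star)\le\int_0^1\langle\nabla\Phi_j(y_j),z-x^\star\rangle+\frac{8\alpha_jL}{S_j^2}\sum_{\text{slots }O}V(O).
$$

*Proof:* See Appendix E.

**Lemma 5 (Damping).** Let $I$ range over the slots of class $j$, or over its windows in $[0,1]$. With $\mathcal V=\mathcal V_j^{\rm s}$ or $\mathcal V_j^{\rm w}$, respectively,

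$$
\mathbb E\sum_I\frac1{|I|}\int_I\langle z-c(I),z-x^\star\rangle\ge\frac{\mathcal V-R^2}2 .
$$

*Proof:* See Appendix F.

**Lemma 6 (Delayed Corrections).** Let $z^-_{j,i}$ be the value of $z$ just before $U'_{j,i}$. Then

$$
\mathbb E\int_0^1\langle e_j,z-x^\star\rangle-\mathbb E\sum_i\langle Y_{j,i},z^-_{j,i}-x^\star\rangle\le\frac{24Q_j}{\lambda_j}+\frac{\lambda_j}8\mathcal V_j^{\rm w},
$$

$$
\frac12\mathbb E\sum_i\|Y_{j,i}\|^2\le Q_j+4(\nu_j^2+\tilde\nu_j^2).
$$

*Proof:* See Appendix G.

**Lemma 7 (Forecast Error).** For every $j$,

$$
Q_j\le\min\Big\{\frac{2^{14}\alpha_j^2\delta^2}{n_j^4}\mathcal V_j^{\rm w},\ \frac{16\alpha_j^2\zeta^2}{N_j}\Big\}+8\Big(\frac{\nu_j^2}{K_j}+\tilde\nu_j^2\Big).
$$

*Proof:* See Appendix H.

The damping of Lemma 5 absorbs the trajectory-dependent errors in Lemmas 4, 6 and 7. This gives the main result.

**Theorem 2 (Minimax Optimality of `FedMRA`).** Under Assumptions 1–3, there are universal constants $c,C>0$ such that, for every $T>0$,

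$$
\mathcal R(T)\ge c\min\{LR^2,\mathcal E(T)\},\qquad
\mathcal R(30T)\le C\min\{LR^2,\mathcal E(T)\}.
$$

*Proof:* See Appendix I.

**Corollary 1 (Time Complexity Without First-Order Similarity).** Let $\zeta=\infty$, $\varepsilon<cLR^2$ and $\tau_{\rm rms}^2=M^{-1}\sum_m\tau_m^2$. The least time needed to guarantee expected error $\varepsilon$ is of order

$$
T_{\rm hom}+\tau_M+\tau_{\rm rms}\sqrt{\frac{\delta R^2}{\varepsilon}}+\frac{\tau_{\rm avg}\sigma^2R^2}{M\varepsilon^2}. \tag{13}
$$

If $\delta=L$, the term $T_{\rm hom}$ can be omitted.

*Proof:* For $T<\tau_M$ we have $\mathcal E(T)=\infty$. Otherwise,

$$
\mathcal E(T)=H(T)+\frac{\delta R^2\tau_{\rm rms}^2}{T^2}+\sigma R\sqrt{\frac{\tau_{\rm avg}}{MT}} .
$$

In this range $\mathcal E(aT)\le\mathcal E(T)/\sqrt a$ for $a\ge1$. The constants in Theorem 2 therefore change the required time only by a constant factor, and solving $\mathcal E(T)\le\varepsilon$ gives (13). For the last claim, take $k=\lceil M/2\rceil$ in (1) and use $\tau_k\le2\tau_{\rm avg}\le2\tau_{\rm rms}$. ∎

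**Remark 2 (Comparison with Known Rates).** Even for $\delta=L$, (13) improves $T_{\rm het}$ by a factor of up to order $\sqrt M$. This uses the smoothness of each $F_m$. The guarantee $T_{\rm het}$ needs only $F$ to be $L$-smooth, in which case the slowest client may carry all the curvature.

**Remark 3 (When Heterogeneity Is Free).** The rate $\mathcal E$ has the order of the homogeneous rate exactly when $D+B\lesssim H$. For fixed $\zeta,\sigma>0$ and large $T$, the minimum in (4) is attained at $k=M$, so the arithmetic mean $\tau_{\rm avg}$ always reappears at high accuracy. This agrees with the negative findings of [3], and (3)–(4) locate the transition.

## VI. Conclusion

We determined the minimax wall-clock rate of smooth convex FL for arbitrary client speeds and all levels of uniform first- and second-order dissimilarity. Heterogeneity adds exactly two terms to the homogeneous rate, one for staleness and one for estimation. The result concerns the dimension-free setting with known parameters and fixed client times, and its constants are not optimized. Parameter-free methods and mean-square versions of Assumption 3 remain to be studied.

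## Appendix A: Proof of Lemma 1

Split $v_1,\dots,v_n$ into $N$ consecutive blocks of equal size, and let $u_l$ be the normalized sum of block $l$. Put $\gamma=RN^{-3/2}$ and $\eta=\gamma/16$. Define

$$
\bar f^k(x)=\max\Big\{0,\ 2\|x\|-2R,\ \max_{l\le\min\{k,N\}}\big[\langle u_l,x\rangle+(N-l+1)\gamma\big]\Big\},
$$

$$
f_N^k(x)=\min_y\Big\{\bar f^k(y)+\frac{\|y-x\|^2}{2\eta}\Big\},\qquad f_N=f_N^N .
$$

Each $\bar f^k$ is convex and $2$-Lipschitz. Its Moreau envelope $f_N^k$ is therefore convex, $2$-Lipschitz and $1/\eta$-smooth, and satisfies $\max\{0,\bar f^k-2\eta\}\le f_N^k\le\bar f^k$. The minimizing $y$ lies within $2\eta$ of $x$. Hence $\nabla f_N^k(x)=(x-y)/\eta$ depends only on the restriction of $\bar f^k$ to the ball $\mathcal B$ of radius $3\eta$ around $x$.

Property 1 is immediate. Property 2 follows from $\|x^\star\|=R$ and $\langle u_l,x^\star\rangle=-N\gamma$.

Suppose $\|x\|\ge4R$. On $\mathcal B$ we have $2\|y\|-2R\ge\|y\|+R$, so this term dominates all the others. Properties 3 and 4 follow.

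Suppose $\|x\|<4R$, and let $k=\lceil N\operatorname{prog}(x)/n\rceil$. For $l>k$,

$$
|\langle u_l,x\rangle|\le\sqrt{n/N}\,\frac{R}{4n^2}\le\frac\gamma4 .
$$

On $\mathcal B$, affine piece $l>k+1$ minus piece $k+1$ is at most $\gamma/2+6\eta-\gamma<0$. This proves Property 3. If $\operatorname{prog}(x)\le n/2$, piece $N/2+1$ gives $f_N(x)\ge N\gamma/2-\gamma/4-2\eta\ge N\gamma/4$. This is Property 4. ∎

## Appendix B: Proof of Lemma 2

Fix all seeds. Call a query or output issued at level $\ell$ *bad* if its progress exceeds $\ell$. Consider an auxiliary run in which the progress of a query issued at level $\ell$ is computed using only $v_1,\dots,v_\ell$. The two runs agree up to and including the first bad point.

In the auxiliary run, the vectors can be exposed in order as the level rises. Given the past, each unexposed $v_i$ is uniform on the unit sphere orthogonal to the exposed vectors. Thus $\mathbb E\langle v_i,x\rangle^2\le16R^2/(d-n)$ for any point $x$ issued with $\|x\|<4R$. By Markov's inequality and a union bound over $i$, each point is bad with probability at most $256n^5/(d-n)$.

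At most $1+\sum_m(1+T/\tau_m)$ points are issued. A second union bound proves the claim for large $d$. ∎

## Appendix C: Proof of Theorem 1

It suffices to prove the bound separately for $D$, $H$ and $B$. For the random instances below, averaging over $(v_i)$ yields a fixed hard instance.

**Staleness price.** Let $t_m=\min\{\tau_m/T,1\}$. Choose a power of two $N^{(m)}\in[4/t_m,8/t_m)$, and let $n=\max_mN^{(m)}$. Give client $m$ exact gradients of

$$
F_m=G_mf_{N^{(m)}},\qquad G_m=\min\Big\{\frac\zeta4,\ \frac{\delta R}{32(N^{(m)})^{3/2}}\Big\}.
$$

Each $F_m$ is $\zeta/2$-Lipschitz and $\delta/2$-smooth, so Assumptions 1–3 hold.

By Lemma 1, a job of client $m$ has advance $2n/N^{(m)}\le n\tau_m/(2T)$. By induction over returned jobs, the level at time $t$ is at most $nt/(2T)$. Lemmas 1 and 2 now give, with probability at least $3/4$,

$$
F(X)-F(x^\star)\ge\frac1M\sum_m\frac{G_mR}{4\sqrt{N^{(m)}}}\gtrsim D(T).
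$$

**Homogeneous error.** Let $\epsilon=\min\{LR^2,H(T)\}$, and define $t_0\le T$ by $LR^2t_0^2/T^2=\epsilon/2$. Call client $m$ *fast* if $\tau_m\le t_0$. If fast clients exist, (2) implies $\sigma>0$ and

$$
T\sum_{m\text{ fast}}1/\tau_m\le4\sigma^2R^2/\epsilon^2 . \tag{14}
$$

Choose a power of two $n=N\in[4T/t_0,8T/t_0)$. Then $32LR^2/N^2\le\epsilon\le128LR^2/N^2$. Give every client the $L$-smooth function $Gf_N$, where $G=LR/(16N^{3/2})$.

Slow clients return exact gradients, with advance $1$. With $k=\operatorname{prog}(x)$, fast clients return

$$
G\nabla f_N^k(x)+\frac\xi p\,G\big(\nabla f_N(x)-\nabla f_N^k(x)\big),\qquad \xi\sim{\rm Ber}(p),\quad p=\min\{1,16G^2/\sigma^2\}.
$$

This reply is unbiased, has variance at most $16G^2(1-p)/p\le\sigma^2$, and has advance $\xi$.

By induction, the level at time $t$ is at most $t/t_0$ plus the number of fast replies with $\xi=1$ returned so far. By (14), the expected number of such replies up to time $T$ is at most $64G^2R^2/\epsilon^2\le N/4096$. Since $T/t_0\le N/4$, the final level is at most $N/2$ with probability at least $1-1/1024$. Lemmas 1 and 2 then give an error of at least $LR^2/(64N^2)\gtrsim\epsilon$ with probability at least $1/2$.

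**Statistical price.** Assume $\zeta<\infty$. The case $\zeta=\infty$ follows by monotonicity. Put $\varsigma_m^2=\sigma^2\tau_m/T$, and first let $\sigma>0$. We construct $a_m\in[0,\zeta]$ such that

$$
\sum_{m:\tau_m\le T}\frac{a_m^2}{\varsigma_m^2}\le1,\qquad \bar a:=\frac1M\sum_ma_m\ge\frac{B(T)}{2R}. \tag{15}
$$

If $a_m\equiv\zeta$ satisfies the first inequality, use it, since $B\le\zeta R$. Otherwise, set $a_m=\zeta$ for $\tau_m>T$ and $a_m=\min\{\zeta,\kappa\varsigma_m^2\}$ for $\tau_m\le T$. Choose $\kappa$ so that the first inequality is an equality.

The indices with $a_m<\zeta$ form a prefix $\{1,\dots,k\}$. With $Z=\sum_{m\le k}\varsigma_m^2$, we have

$$
M\bar a=\zeta(M-k)+\kappa Z,\qquad 1\le\kappa M\bar a .
$$

Hence $M\bar a\ge\max\{\zeta(M-k),\sqrt Z\}$, which proves (15). If $\sigma=0$, take $a_m=\zeta\mathbf 1\{\tau_m>T\}$, so that $\bar a=B/R$.

We may assume $\bar a>0$. Scale the $a_m$ down, if necessary, to replace $\bar a$ by $\min\{\bar a,LR\}$. Consider the one-dimensional instances

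$$
F_m^\pm(x)=\frac{\bar a}{2R}x^2\mp a_mx,
$$

with additive $\mathcal N(0,\sigma^2)$ noise. They satisfy Assumptions 1–3 and have minimizers $\pm R$.

Client $m$ returns at most $\lfloor T/\tau_m\rfloor$ replies. By the chain rule and (15), the Kullback–Leibler divergence between the two transcripts is at most $2$. For $\sigma=0$ the transcripts coincide. Any test between two laws with divergence $K$ errs under one of them with probability at least $e^{-K}/4$ [21, Theorem 2.2]. An output without the correct sign has error at least $\bar aR/2$. Therefore $\mathcal R(T)\gtrsim\min\{LR^2,B(T)\}$. ∎

## Appendix D: Proof of Lemma 3

**Time.** First suppose that each client has three copies: one for proxy calls, one for the class calls of forecasts, and one for the class calls of corrections.

A warm-up of length $T$ supplies the class calls for the first epochs. Afterwards, let $u=(t/T)^2$, where the clock $t$ is paused during every proxy call. On this clock, each window of class $j$ lasts $T/N_j$ and each epoch lasts $T/n_j$. The class call for epoch $r$ thus runs during epoch $r-1$, and the class call that corrects $I_i$ runs during $I_{i+1}$. Both finish before they are needed.

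By (7), the pauses total at most

$$
\sum_j\Big[S_j\theta+(N_j+n_j)\frac{2^{-j}T}{N_j}\Big]\le8T .
$$

The run therefore takes at most $10T$. Each copy has at most one outstanding job, so a real client serving its three copies in order of arrival finishes every job within $3\tau_m$. Slowing the schedule by a factor of three gives $30T$.

**Class masses.** For $a\ge1$ we have $\sqrt a\,\varphi(s)\le\varphi(as)\le a^2\varphi(s)$. For $j\ge1$, we have $\alpha_j\varphi(s_{j-1})\le D\le\varphi(s_0)$. Also $s_0<64\bar s$, and $\varphi(\bar s)\le D+H$ because $\delta\le L$. These facts and (3) give

$$
\alpha_j\le8^{1-j},\qquad \sum_j\alpha_j\varphi(s_j)\lesssim\mathcal E . \tag{16}
$$

From (2), (4), (7) and (16),

$$
\sum_j\frac{\alpha_jLR^2}{S_j^2}\le\frac{LR^2\theta^2}{T^2}\sum_j4^j\alpha_j\lesssim H,\qquad
R\sum_j\tilde\nu_j\lesssim H,\qquad R^2\sum_j\nu_j^2\le B^2 .
$$

In view of (8), it remains to prove

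$$
\sum_jC_j\lesssim\mathcal E,\qquad C_j:=K_j^2\alpha_j\varphi(s_j)+R\nu_j/\sqrt{K_j}.
$$

**Choice of $K_j$.** The bounds above give $C_0\lesssim\mathcal E$. For $j\ge1$, we have $\nu_j^2\asymp\sigma^2\alpha_js_j/M$, and hence

$$
\alpha_j\varphi(s_j)\asymp q_jR^2\nu_j^2/\mathcal E . \tag{17}
$$

If $q_j\ge1$, then $K_j=1$, and (16)–(17) give $R\nu_j\lesssim\mathcal Eq_j^{-1/2}$.

If $q_j<1$, then $R\nu_j\le\mathcal E$ and (17) give $K_j^2\alpha_j\varphi(s_j)\lesssim\mathcal Eq_j^{1/2}$. In addition, $R\nu_j/\sqrt{K_j}\lesssim\mathcal E(q_j^{1/8}+N_j^{-1/2})$.

With $g(q)=\min\{q^{1/8},q^{-1/2}\}$, both cases yield

$$
C_j\lesssim\alpha_j\varphi(s_j)+\mathcal E\big(g(q_j)+N_j^{-1/2}\big).
$$

By the form of $\varphi$, each $q_j$ is the $j$th term of one of two geometric sequences, with ratios $64$ and $1/8$. The sum of $g$ along either sequence is bounded by a universal constant, and so is $\sum_jN_j^{-1/2}$. Together with (16), this completes the proof. ∎

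## Appendix E: Proof of Lemma 4

Drop the index $j$, and put $Z_r=\int_0^{A_r}z$. The function

$$
\psi_r(w)=\frac{A_r}{\beta_r}\Phi\Big(\frac{Z_{r-1}+\beta_rw}{A_r}\Big)
$$

is convex and $(\alpha L\beta_r/A_r)$-smooth. By (9), $\nabla\psi_r(w(O))=\nabla\Phi(y(u))$ for $u\in O$.

Let $\bar z_r$ be the mean of $z$ on epoch $r$. Then $\beta_r\psi_r(\bar z_r)=A_r\Phi(Z_r/A_r)$. Convexity gives

$$
\beta_r\psi_r(x^\star)\le A_{r-1}\Phi(Z_{r-1}/A_{r-1})+\beta_r\Phi(x^\star),
$$

where terms with zero weight are omitted. Telescoping yields

$$
\Phi(X)-\Phi(x^\star)\le\sum_r\beta_r[\psi_r(\bar z_r)-\psi_r(x^\star)]. \tag{18}
$$

Let $O_1,\dots,O_h$ be the slots of epoch $r$. Put $b_l=|O_l|$ and $B_l=b_1+\dots+b_l$, and let $\bar w_l$ be the mean of $z$ on the first $l$ slots. Then

$$
B_l\bar w_l=B_{l-1}\bar w_{l-1}+b_l\bar z(O_l),\qquad
\bar w_l-w(O_l)=\frac{b_l}{B_l}\big(\bar z(O_l)-c(O_l)\big).
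$$

Apply smoothness at $w(O_l)$. Then bound the linearization at $\bar w_{l-1}$ and at $x^\star$ by convexity. This gives

$$
B_l\psi_r(\bar w_l)\le B_{l-1}\psi_r(\bar w_{l-1})+b_l\psi_r(x^\star)+\int_{O_l}\langle\nabla\Phi(y),z-x^\star\rangle+\frac{\alpha L\beta_rb_l^2}{2A_rB_l}V(O_l).
$$

Since $b_l^2/B_l\le4\beta_r/h^2$ and $\beta_r^2/A_r\le4/n^2$, the last coefficient is at most $8\alpha L/S^2$. Sum over $l$ and substitute in (18). ∎

## Appendix F: Proof of Lemma 5

For $c=c(I)$, we have

$$
2\langle z-c,z-x^\star\rangle=\|z-c\|^2+\|z-x^\star\|^2-\|c-x^\star\|^2 .
$$

Averaging over $I$ and using Jensen's inequality gives

$$
\frac2{|I|}\int_I\langle z-c,z-x^\star\rangle\ge V(I)+\|\bar z(I)-x^\star\|^2-\|c(I)-x^\star\|^2 .
$$

The next anchor is $\bar z(I)$, so the distances telescope. The first distance is at most $R$. For slots, discard the final squared distance. For windows, it equals $V(I_{N_j+1})$, while $V(I_{N_j+2})=0$. ∎

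## Appendix G: Proof of Lemma 6

Drop $j$ and fix $i\le N-2$. Let $z^\circ$ be the trajectory obtained by deleting the jump $Y_i$ and keeping all other seeds and random choices. It is independent of the variables $U,U'_i,\chi$ and the seeds of this correction.

The trajectories $z$ and $z^\circ$ agree before $U'_i$, and in particular on $I_i\cup I_{i+1}$. Averaging over the randomness of this correction gives

$$
\mathbb E\langle Y_i,z_i^--x^\star\rangle=\mathbb E\Big\langle\int_{I_i}e,\ \bar z^\circ(I_{i+2})-x^\star\Big\rangle . \tag{19}
$$

Let $V^\circ$ denote $V$ computed for $z^\circ$. On the event $\chi=0$, the two trajectories agree everywhere. This event has probability $1/2$ and is independent of $z^\circ$. Hence

$$
\mathbb EV^\circ(I_{i+2})\le2\,\mathbb EV(I_{i+2}). \tag{20}
$$

For the remaining indices $i\le N$, set $Y_i=0$ and $z^\circ=z$. Both (19) and (20) still hold, because $z=x^\star$ on $I_{i+2}$.

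The left side of the first claim therefore equals $\mathbb E\sum_{i\le N}\int_{I_i}\langle e,z-\bar z^\circ(I_{i+2})\rangle$. Inserting $\bar z(I_i)$ and $\bar z(I_{i+1})$ gives

$$
\frac1{|I_i|}\int_{I_i}\|z-\bar z^\circ(I_{i+2})\|^2\le3\big[V(I_i)+V(I_{i+1})+V^\circ(I_{i+2})\big].
$$

By (20), the expected sum of the right side is at most $12\mathcal V^{\rm w}$. The first claim now follows from

$$
\int_I\langle e,v\rangle\le\frac{24|I|}{\lambda}\int_I\|e\|^2+\frac{\lambda}{96|I|}\int_I\|v\|^2 .
$$

For the second claim, (11) gives

$$
\tfrac12\mathbb E\|Y_i\|^2\le|I_i|\,\mathbb E\int_{I_i}\|e\|^2+2N|I_i|^2(\nu^2+\tilde\nu^2).
$$

Sum over $i$ and use $\sum_{i\le N}|I_i|^2\le2/N$. ∎

## Appendix H: Proof of Lemma 7

Drop $j$. On epoch $r$, write $e=e'+e''$, where $e'=\nabla\rho(y)-\nabla\rho(\hat y_r)$ and $e''$ is the noise of the forecast. Let $Q'$ and $Q''$ be the corresponding versions of $Q$. Then $Q\le2Q'+2Q''$.

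Every window has length at most $2/N$. Thus (11) gives $Q''\le4(\nu^2/K+\tilde\nu^2)$, and $\|e'\|\le2\alpha\zeta$ gives $Q'\le8\alpha^2\zeta^2/N$. It remains to bound $Q'$ in terms of $\delta$.

Put $\Gamma_r=\int_{A_{r-2}}^{A_r}\|z-c_r\|^2$. Let $\Sigma_r$ be the sum of $V(I)$ over the at most $2K$ windows in $[A_{r-2},A_r]$. The first of these windows has anchor $c_r$, and the anchor moves by at most $\sqrt{V(I)}$ after window $I$. By the triangle and Cauchy–Schwarz inequalities, the mean of $\|z-c_r\|^2$ on each of them is at most $2K\Sigma_r$. Therefore

$$
\Gamma_r\le4K\beta_r\Sigma_r. \tag{21}
$$

Use the notation of Appendix E. The point $w(O_l)$ is a convex combination of $\bar w_{l-1}$ and $c(O_l)$, and $w(O_1)=c(O_1)$. Each slot is at most three times as long as its predecessor, including across epoch boundaries. The very first slot has anchor $0=c_1$. Jensen's inequality thus gives

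$$
\sum_lb_l\|c(O_l)-c_r\|^2\le3\Gamma_r .
$$

The weighted Hardy inequality [22] states that, for $b_l>0$ and $x_l\ge0$,

$$
\sum_lb_l\Big(B_l^{-1}\sum_{i\le l}b_ix_i\Big)^2\le4\sum_lb_lx_l^2 .
$$

Taking $x_l=\|\bar z(O_l)-c_r\|$ gives $\sum_{l\ge2}b_l\|\bar w_{l-1}-c_r\|^2\le12\Gamma_r$. Hence $\sum_lb_l\|w(O_l)-c_r\|^2\le15\Gamma_r$.

By (9) and (10), on slot $O_l$,

$$
A_r(y-\hat y_r)=\int_{A_{r-2}}^{A_{r-1}}(z-c_r)+\beta_r\big(w(O_l)-c_r\big).
$$

The first term has squared norm at most $\beta_r\Gamma_r$. It follows that

$$
\int_{A_{r-1}}^{A_r}\|y-\hat y_r\|^2\le32(\beta_r/A_r)^2\,\Gamma_r .
$$

Windows in epoch $r$ have length at most $2\beta_r/K$. Using (21) and $\|e'\|\le\alpha\delta\|y-\hat y_r\|$, we obtain

$$
Q'\le256\alpha^2\delta^2\sum_r\Big(\frac{\beta_r^2}{A_r}\Big)^2\mathbb E\Sigma_r\le\frac{2^{13}\alpha^2\delta^2}{n^4}\mathcal V^{\rm w}.
$$

The last step uses $\beta_r^2/A_r\le4/n^2$ and the fact that each window occurs in at most two of the sums $\Sigma_r$. ∎

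## Appendix I: Proof of Theorem 2

The lower bound is Theorem 1. If $\mathcal E\ge LR^2$, the output $X=0$ has error at most $LR^2/2$. Zero values of $\delta,\zeta,\sigma$ follow from positive values, because $\mathcal R$ is monotone and $\mathcal E$ is continuous in these parameters. We may therefore run `FedMRA`.

**Surrogate bias.** By (6),

$$
F(X)-F(x^\star)\le\tilde F(X)-\tilde F(x^\star)+b\|X-x^\star\|.
$$

We have $\|X-x^\star\|\le\|X\|^2/(2R)+3R/2$ and $\int_0^1\langle z,z-x^\star\rangle\ge(\|X\|^2-R^2)/2$. Hence

$$
F(X)-F(x^\star)\le\sum_j[\Phi_j(X)-\Phi_j(x^\star)]+\frac bR\int_0^1\langle z,z-x^\star\rangle+2bR . \tag{22}
$$

**Energy inequality.** Track $\Lambda\|z-x^\star\|^2/2$ along (12) and across the jumps. It starts at no more than $\Lambda R^2/2$ and stays nonnegative. Together with Lemma 5, this gives

$$
\begin{aligned}
&\mathbb E\int_0^1\Big\langle\frac bRz+\sum_j(\alpha_j\hat g_j+\hat r_j),\ z-x^\star\Big\rangle+\mathbb E\sum_{j,i}\langle Y_{j,i},z_{j,i}^--x^\star\rangle\\
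&\quad\le\frac{\Lambda R^2}2+\sum_{j,i}\frac{\mathbb E\|Y_{j,i}\|^2}{2\Lambda}+\sum_j\Big[\frac{\mu_j}2(R^2-\mathcal V_j^{\rm s})+\frac{\lambda_j}2(R^2-\mathcal V_j^{\rm w})\Big].
\end{aligned} \tag{23}
$$

**Proxy noise.** Write

$$
\nabla\Phi_j(y_j)=\alpha_j\hat g_j+\hat r_j+e_j+\xi_j,\qquad \xi_j=\alpha_j(\nabla P(y_j)-\hat g_j).
$$

On a slot $O$, the vector $\xi_j$ is constant and has mean zero given the preceding trajectory. By (7), its second moment is at most $2S_j\tilde\nu_j^2$. In $\mathbb E\int_O\langle\xi_j,z-x^\star\rangle$ we may therefore replace $x^\star$ by $c(O)$. Young's inequality and $\sum_O|O|^2\le4/S_j$ then give

$$
\mathbb E\int_0^1\langle\xi_j,z-x^\star\rangle\le\frac{8\tilde\nu_j^2}{\mu_j}+\frac{\mu_j}4\mathcal V_j^{\rm s}. \tag{24}
$$

**Final bound.** Substitute Lemma 4 in (22). Apply (23), (24) and Lemma 6, and use $\Lambda\ge\lambda_j$. The result is

$$
\begin{aligned}
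\mathbb E[F(X)-F(x^\star)]\le{}&\frac{\Lambda R^2}2+2bR+\frac4\Lambda\sum_j(\nu_j^2+\tilde\nu_j^2)\\
&+\sum_j\Big[\frac{\mu_jR^2}2+\frac{8\tilde\nu_j^2}{\mu_j}+\Big(\frac{8\alpha_jL}{S_j^2}-\frac{\mu_j}4\Big)\mathcal V_j^{\rm s}\Big]\\
&+\sum_j\Big[\frac{\lambda_jR^2}2+\frac{25Q_j}{\lambda_j}-\frac{3\lambda_j}8\mathcal V_j^{\rm w}\Big].
\end{aligned}
$$

The first line is $\lesssim\mathcal E$ by Lemma 3, $bR\le B$ and $\Lambda\ge\mathcal E/R^2$.

In the second line, (8) makes the coefficient of $\mathcal V_j^{\rm s}$ nonpositive and gives $\tilde\nu_j\le\mu_jR$. Each summand is therefore $\lesssim\mu_jR^2$.

For the third line, use Lemma 7. Its noise part contributes at most $200\lambda_jR^2$. For the other part there are two cases.

- If the minimum in (8) is attained by its first entry, then $\lambda_j\ge2^{11}\alpha_j\delta/n_j^2$. The contribution is at most $25\cdot2^{-8}\lambda_j\mathcal V_j^{\rm w}$, which the negative term absorbs.
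- Otherwise, $\lambda_j\ge\alpha_j\zeta/(R\sqrt{N_j})$, and the contribution is at most $400\lambda_jR^2$.

Each summand of the third line is thus $\lesssim\lambda_jR^2$. By Lemma 3, `FedMRA` attains expected error $\lesssim\mathcal E(T)$ within $30T$ seconds. ∎
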